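# A necessary and sufficient condition for strong convergence of the gradient-projection algorithm on every constraint set

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a convex function with $L$-Lipschitz gradient on a real Hilbert space, and let the step sizes stay in a compact subinterval of $(0,2/L)$. We prove that the gradient-projection algorithm converges strongly on every closed convex set on which $f$ attains its minimum if and only if $\nabla f$ is demiregular at each point outside the interior of the set of unconstrained minimizers. If this condition fails at a point $p$, there is a nontrivial bounded constraint set on which $p$ is the only minimizer and the convergence is only weak from *every* other feasible starting point. The same condition governs the intermixed iteration when its viscosity parameters are summable and its relaxation parameters stay away from $0$ and $1$. We also prove that a constraint set gives strong convergence for all such objectives if and only if it is boundedly compact. Finally, we apply the results to the split feasibility problem.

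**MSC:** 47H05; 47J25; 65K10; 90C25

**Keywords:** Constrained convex minimization problem; Gradient-projection algorithm; Intermixed iteration; Demiregularity; Split feasibility problem

## 1 Introduction

Throughout this paper, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of $H$, and $P_C$ is the metric projection onto $C$. Let $f:H\to\mathbb R$ be a differentiable convex function whose gradient is $L$-Lipschitz, where $L>0$. We write $U_f(C)$ for the solution set of the problem

$$\text{minimize }\{f(x):x\in C\}. \tag{1}$$

The gradient-projection algorithm (GPA) for (1) starts from $x_1\in C$ and computes

$$x_{n+1}=P_C\big(x_n-\lambda_n\nabla f(x_n)\big), \tag{2}$$

with step sizes such that

$$0<\inf_n\lambda_n\le\sup_n\lambda_n<\frac2L. \tag{3}$$

More generally, an operator $B:H\to H$ is *$\frac1L$-inverse strongly monotone* ($\frac1L$-ism) if

$$\langle Bx-By,x-y\rangle\ge\frac1L\|Bx-By\|^2,\quad\forall x,y\in H.$$

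We let $VI(C,B)$ be the set of points $p\in C$ with $\langle Bp,x-p\rangle\ge0$ for all $x\in C$. Problem (1) is this variational inequality for $B=\nabla f$.

If $U_f(C)\neq\emptyset$, then the sequence (2) converges weakly to a solution. It converges strongly when $\nabla f$ is strongly monotone [1, 2], and weaker sufficient conditions are known. In 2005, Combettes and Wajs [3] gave several of them for the forward–backward algorithm. One, which goes back to Moreau [4], is that the solution set has an interior point. In 2010, Attouch et al. [5] introduced demiregularity (Definition 1 below) and showed that it also gives strong convergence.

Some condition is needed. Genel and Lindenstrauss [6], Baillon [7] and Güler [8] showed that averaged iterations, gradient flows and the proximal point algorithm may converge only weakly. In 2004, Hundal [9] did the same for alternating projections between a hyperplane and a cone; see also [10, 11]. Xu [2] deduced a counterexample for the GPA. In 2026, Bauschke and Tung [12, 13] gave examples in which the Cesàro means also fail to converge strongly. Each of these examples uses a specially chosen function or operator, so they do not say what happens for a given objective.

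Because of such examples, the GPA is often combined with a viscosity term. In 2019, building on Yao et al. [14], Saechou and Kangtunyakarn [15] proposed the following scheme for two convex functions $f_i$ with $L_i$-Lipschitz gradients.

**Algorithm 1** (Intermixed iteration) Given $x_1,y_1\in C$ and contractions $g_1,g_2:H\to H$, compute

$$\begin{cases}x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_ng_1(y_n)+(1-\alpha_n)T^1_nx_n\big),\\ y_{n+1}=(1-\mu_n)y_n+\mu_nP_C\big(\alpha_ng_2(x_n)+(1-\alpha_n)T^2_ny_n\big),\end{cases}$$

where $\alpha_n,\mu_n\in[0,1]$ and

$$T_n^i=I+\frac{4}{2+\lambda^i_nL_i}\big(P_C(I-\lambda_n^i\nabla f_i)-I\big),\quad i=1,2.$$

Their strong convergence theorem assumes, among other things, that $\lambda_n^i\to2/L_i$ and $\sum_n\alpha_n=\infty$. This raises the question of which objectives actually need a nonsummable viscosity term. To answer it for (2) and Algorithm 1 together, we study the following scheme.

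**Algorithm 2** Let $B$ be $\frac1L$-ism. Given $x_1\in C$ and a bounded sequence $\{w_n\}\subset H$, compute

$$\begin{cases}z_n=P_C(x_n-\lambda_nBx_n),\qquad r_n=x_n+\rho_n(z_n-x_n),\\ x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_nw_n+(1-\alpha_n)r_n\big).\end{cases} \tag{4}$$

The parameters are always required to satisfy the following conditions for some $\varepsilon>0$:

- (C1) $\lambda_n\ge\varepsilon$, $\ \varepsilon\le\mu_n\le1$, $\ 1\le\rho_n\le2-\frac{\lambda_nL}2$ and $\mu_n+\rho_n+\frac{\lambda_nL}2\le3-\varepsilon$;
- (C2) $\alpha_n\in[0,1]$, $\ \mu_n\alpha_n<1$ and $\sum_n\alpha_n<\infty$.

The GPA with (3) is the case $B=\nabla f$, $\mu_n=\rho_n=1$, $\alpha_n=0$.

The aim of this paper is to determine the operators $B$ for which Algorithm 2 converges strongly whenever $VI(C,B)\ne\emptyset$. They are exactly those that are demiregular outside the interior of $B^{-1}(0)$. Sufficiency follows the ideas of [3–5], and our main contribution is necessity. From an arbitrary operator and an arbitrary point at which the condition fails, we build one constraint set on which no nonconstant GPA sequence converges strongly. To our knowledge, failure from every other feasible starting point is new even for alternating projections with a hyperplane.

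The idea of moving along arcs through infinitely many coordinates is taken from [6, 7, 9], and the lifting of these arcs by rapidly decreasing heights is Hundal's. Since our operator is arbitrary, its orbits cannot be computed. We replace that computation by a barrier function (Lemmas 6 and 7) and by a suitable choice of the lifting direction. The same tools characterize the constraint sets that give strong convergence for all objectives.

## 2 Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. The Cesàro means of $\{x_n\}$ are the vectors $\frac1n(x_1+\dots+x_n)$. A $\frac1L$-ism operator is monotone and $L$-Lipschitz.

**Definition 1** A $\frac1L$-ism operator $B$ is *demiregular* at $p\in H$ (see [5]) if

$$u_n\rightharpoonup p\ \text{ and }\ Bu_n\to Bp\quad\Longrightarrow\quad u_n\to p.$$

We put

$$\Sigma(B)=\{p\in H: p\notin\operatorname{int}B^{-1}(0)\text{ and }B\text{ is not demiregular at }p\}.$$

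**Lemma 1** ([16]) *The following statements hold.*

(i) *$P_C$ is nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $x\in H$, $y\in C$. The function $\frac12\operatorname{dist}(\cdot,C)^2$ is convex and has the $1$-Lipschitz gradient $I-P_C$.*

(ii) *If $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, then $\nabla f$ is $\frac1L$-ism, $VI(C,\nabla f)=U_f(C)$, and for all $u,p\in H$,*

$$\frac1{2L}\|\nabla f(u)-\nabla f(p)\|^2\le f(u)-f(p)-\langle\nabla f(p),u-p\rangle\le\langle\nabla f(u)-\nabla f(p),u-p\rangle.$$

(iii) *(Opial) Let $\emptyset\ne S\subset H$. If $\lim_n\|x_n-y\|$ exists for every $y\in S$ and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

It follows from (ii) that, whenever $u_n\rightharpoonup p$,

$$\nabla f(u_n)\to\nabla f(p)\iff f(u_n)\to f(p). \tag{5}$$

For a sequence $\{a_n\}$ of unit vectors, $Y_N$ denotes the closed convex hull of $\{0\}\cup\{a_n:n\ge N\}$.

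**Lemma 2** *Let $B$ be $\frac1L$-ism.*

(i) *If $u_n\rightharpoonup u$ and $\{Bu_n\}$ converges strongly, then $Bu_n\to Bu$.*

(ii) *If $\|a_n\|=1$ and $Ba_n\to B0$, then $\sup_{v\in Y_N}\|Bv-B0\|\to0$ as $N\to\infty$.*

*Proof* For (i), we have $\frac1L\|Bu_n-Bu\|^2\le\langle Bu_n-Bu,u_n-u\rangle\to0$.

For (ii), put $\eta=\sup_{n\ge N}\|Ba_n-B0\|$. Let $v=\sum_it_iv_i$ be a finite convex combination of points of $\{0\}\cup\{a_n:n\ge N\}$. Since $\sum_it_i(v-v_i)=0$,

$$\frac1L\sum_it_i\|Bv-Bv_i\|^2\le\sum_it_i\langle Bv-Bv_i,v-v_i\rangle=\sum_it_i\langle B0-Bv_i,v-v_i\rangle\le2\eta.$$

Hence $\|Bv-Bv_i\|\le\sqrt{2L\eta}$ for some $i$, and $\|Bv-B0\|\le\sqrt{2L\eta}+\eta$. By continuity, this bound holds on $Y_N$. $\square$

**Lemma 3** *Let $VI(C,B)\ne\emptyset$, and let $\{x_n\}$ be generated by Algorithm 2.*

(i) *For every $y\in C$,*

$$\|r_n-y\|^2\le\|x_n-y\|^2-\rho_n\Big(2-\frac{\lambda_nL}2-\rho_n\Big)\|x_n-z_n\|^2+2\rho_n\lambda_n\langle By,y-z_n\rangle. \tag{6}$$

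(ii) *There is $M\ge0$ such that $\|x_{n+1}-y\|\le\|x_n-y\|+M\alpha_n$ for all $n$ and all $y\in VI(C,B)$.*

(iii) *For every $y\in VI(C,B)$, we have $\sum_n\langle Bx_n,x_n-y\rangle^2<\infty$ and $Bx_n\to By$.*

(iv) *$\{x_n\}$ converges weakly to a point of $VI(C,B)$.*

*Proof* All $x_n$ lie in $C$. For $y\in C$, Lemma 1(i) gives

$$\langle x_n-z_n,z_n-y\rangle\ge\lambda_n\langle Bx_n,z_n-y\rangle. \tag{7}$$

Moreover,

$$\langle Bx_n-By,z_n-y\rangle\ge\frac1L\|Bx_n-By\|^2-\|Bx_n-By\|\|x_n-z_n\|\ge-\frac L4\|x_n-z_n\|^2.$$

Therefore

$$\langle x_n-z_n,x_n-y\rangle\ge\Big(1-\frac{\lambda_nL}4\Big)\|x_n-z_n\|^2+\lambda_n\langle By,z_n-y\rangle,$$

and expanding $\|r_n-y\|^2$ yields (6).

Now let $y\in VI(C,B)$. The last term of (6) is nonpositive, so $\|r_n-y\|\le\|x_n-y\|$ and

$$\|x_{n+1}-y\|\le(1-\mu_n\alpha_n)\|x_n-y\|+\mu_n\alpha_n\|w_n-y\|. \tag{8}$$

Thus $\{x_n\}$, $\{r_n\}$ and $\{z_n\}$ are bounded. Put $M=\sup_n\|w_n-r_n\|$ and $\hat x_n=(1-\mu_n)x_n+\mu_nP_Cr_n$. Then $\|x_{n+1}-\hat x_n\|\le M\alpha_n$.

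Since $z_n\in C$ and $\rho_n\ge1$, we have

$$\|x_n-P_Cr_n\|\ge\|x_n-r_n\|-\|r_n-z_n\|=\|x_n-z_n\|.$$

Together with (6) and (C1), this gives

$$\begin{aligned}\|\hat x_n-y\|^2&=(1-\mu_n)\|x_n-y\|^2+\mu_n\|P_Cr_n-y\|^2-\mu_n(1-\mu_n)\|x_n-P_Cr_n\|^2\\&\le\|x_n-y\|^2-\mu_n\Big(3-\frac{\lambda_nL}2-\rho_n-\mu_n\Big)\|x_n-z_n\|^2\\&\le\|x_n-y\|^2-\varepsilon^2\|x_n-z_n\|^2.\end{aligned}$$

This proves (ii). Since the sequences are bounded and $\sum_n\alpha_n<\infty$, it also gives $\sum_n\|x_n-z_n\|^2<\infty$. By (7),

$$\frac1L\|Bx_n-By\|^2+\langle By,x_n-y\rangle\le\langle Bx_n,x_n-y\rangle\le\Big(\|Bx_n\|+\frac{\|z_n-y\|}{\varepsilon}\Big)\|x_n-z_n\|.$$

Both terms on the left are nonnegative. We obtain (iii), and also $\langle By,x_n-y\rangle\to0$.

Finally, let $u$ be a weak sequential cluster point of $\{x_n\}$. Then $u\in C$, $\langle By,u-y\rangle=0$, and $Bu=By$ by Lemma 2(i). Hence $\langle Bu,x-u\rangle=\langle By,x-y\rangle\ge0$ for all $x\in C$. Statement (iv) now follows from (ii) and Lemma 1(iii). $\square$

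The remaining lemmas contain our construction. We begin with a model sequence in $\ell^2$, whose standard basis is $\{e_k\}$.

**Lemma 4** *There are vectors $s_j=(s_{jk})_{k\ge1}\in\ell^2$ and integers $k(j)\to\infty$ such that:*

(i) *$s_{jk}\ge0$, $\ \sum_ks_{jk}\le1$, and $s_{jk}=0$ for $k<k(j)$;*

(ii) *$\langle s_i,s_j\rangle>0$ for all $i,j$;*

(iii) *$\langle s_i,s_{j+1}-s_j\rangle\ge0$ whenever $i\ge j$.*

*Proof* Put $u_k=\frac{\sqrt3}2\sum_{l\ge k}2^{k-l}e_l$. These are unit vectors, and $u_k=\frac{\sqrt3}2e_k+\frac12u_{k+1}$. As $\phi$ decreases from $\pi/3$ to $0$, the unit vector

$$c_k(\phi)=\sin\phi\,e_k+\cos\phi\,u_{k+1}$$

moves along an arc from $u_k$ to $u_{k+1}$. Its coordinates are nonnegative, vanish before the $k$th and are positive after the $k$th. Their sum is $\sin\phi+\sqrt3\cos\phi\le2$.

Divide the $k$th arc into $2^k$ parts of angle $\theta_k=2^{-k}\pi/3$. List the division points of all arcs in order, without repetition, as $d_1,d_2,\dots$. Let $k(j)$ be the number of the arc containing both $d_j$ and $d_{j+1}$, and define

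$$s_j=\kappa_jd_j,\qquad\kappa_j=\frac12\prod_{i\ge j}\cos\theta_{k(i)}.$$

Since $\sum_k2^k\theta_k^2<\infty$, we have $0<\kappa_j\le\kappa_{j+1}\le\frac12$. This gives (i) and (ii).

For (iii), write $k=k(j)$, $d_j=c_k(\phi)$ and $d_{j+1}=c_k(\phi-\theta_k)$. If $i=j$, then $\langle d_j,s_{j+1}-s_j\rangle=\kappa_{j+1}\cos\theta_k-\kappa_j=0$.

If $i>j$, it suffices to show that $\langle d_i,d_{j+1}\rangle\ge\langle d_i,d_j\rangle$. When $k(i)=k$, we have $d_i=c_k(\psi)$ with $\psi\le\phi-\theta_k$, and $\cos(\phi-\theta_k-\psi)\ge\cos(\phi-\psi)$. When $k(i)>k$, we have $d_i\perp e_k$, and $\langle d_i,c_k(\phi)\rangle=\cos\phi\,\langle d_i,u_{k+1}\rangle$ increases as $\phi$ decreases. $\square$

We fix these vectors, together with the positive numbers

$$\omega_j=\frac12\min_{i,l\le j}\langle s_i,s_l\rangle,\qquad E_j=2^{-j-7}\omega_{j+1}^2,\qquad j\ge1. \tag{9}$$

They satisfy $E_{j+1}\le E_j/2$ and $E_j\le\omega_j\le\frac12$.

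**Lemma 5** *Let $\|a_n\|=1$ and $a_n\rightharpoonup0$ in $H$, and let positive integers $N_j$ be given. Then there are $v_j\in Y_{N_j}$ such that $v_j\rightharpoonup0$ and*

$$|\langle v_i,v_j\rangle-\langle s_i,s_j\rangle|\le E_j/128,\quad\forall i,j.$$

*Proof* For each $k$, only finitely many $j$ satisfy $k(j)\le k$. We can therefore choose $n_1<n_2<\cdots$ so that, whenever $k(j)\le k$, we have $n_k\ge N_j$ and $|\langle a_{n_l},a_{n_k}\rangle|\le E_j/128$ for all $l<k$.

Put $v_j=\sum_ks_{jk}a_{n_k}$. By Lemma 4(i), $v_j\in Y_{N_j}$ and $v_j\rightharpoonup0$. Furthermore,

$$\langle v_i,v_j\rangle-\langle s_i,s_j\rangle=\sum_{l\ne k}s_{il}s_{jk}\langle a_{n_l},a_{n_k}\rangle.$$

Every nonzero term has $\max\{k,l\}\ge k(j)$, and the estimate follows. $\square$

**Definition 2** A sequence $\{\xi_j\}\subset H$ is a *spiral* if $\xi_j\rightharpoonup0$, $\|\xi_j\|\le2$, and

$$|\langle\xi_i,\xi_j\rangle-\langle s_i,s_j\rangle|\le E_j/32,\quad\forall i,j.$$

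To a spiral we attach the sets

$$K_j=\Big\{\sum_{i\ge j}t_i\xi_i:\ t_i\ge0,\ \sum_{i\ge j}t_i\le1\Big\}$$

and, for $0<\tau\le1$, the functions

$$\Phi_j(x)=\|\xi_j\|^2-\|x-\xi_j\|^2=2\langle x,\xi_j\rangle-\|x\|^2,\qquad\Psi_\tau(x)=\sup_j\big(\Phi_j(x)-\tau E_j\big).$$

Since $\xi_i\rightharpoonup0$, the map $t\mapsto\sum_it_i\xi_i$ is continuous from the weak\* topology of $\ell^1=c_0^*$ to the weak topology of $H$. Hence each $K_j$ is convex and weakly compact. From Lemma 4 and (9),

$$\langle\xi_i,\xi_j\rangle\ge\omega_j\quad(i\le j),\qquad\langle\xi_i,\xi_j-\xi_{j+1}\rangle\le E_j/16\quad(i\ge j). \tag{10}$$

In particular, $\langle x,\xi_j\rangle\ge0$ for all $x\in K_1$ and all $j$. We also have

$$\Psi_\tau(x)\le4\|x\|. \tag{11}$$

Thus a positive lower bound for $\Psi_\tau$ keeps a sequence away from the origin.

**Lemma 6** *Let $\{\xi_j\}$ be a spiral, $x\in K_1\setminus\{0\}$ and $\frac12\le\tau\le1$. Then the supremum defining $\Psi_\tau(x)$ is attained. Every index $j$ that attains it satisfies $j\ge2$ and*

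$$\Psi_\tau(x)\ge2^{-10}E_j^2,\qquad\operatorname{dist}(x,K_j)\ge E_j/64.$$

*Proof* Write $x=\sum_it_i\xi_i$ as in the definition of $K_1$, and put $m_i=\langle x,\xi_i\rangle$. Then $0\le m_i\le2\|x\|$, $m_i\to0$ and $\|x\|^2=\sum_it_im_i$.

First, we show that $\Psi_\tau(x)\ge\frac14\|x\|^2$. By the preceding facts, there is a largest index $J$ with $m_J\ge\frac34\|x\|^2$. Putting $W=\sum_{i\le J}t_i$, we get $\|x\|^2\le2W\|x\|+\frac34\|x\|^2$, so $W\ge\|x\|/8$. By (10),

$$\frac34\|x\|^2>m_{J+1}\ge W\omega_{J+1}\ge\frac18\|x\|\,\omega_{J+1}.$$

Hence $\omega_{J+1}<6\|x\|$, and (9) gives $E_J\le2^{-8}\omega_{J+1}^2\le\frac14\|x\|^2$. Therefore

$$\Psi_\tau(x)\ge2m_J-\|x\|^2-E_J\ge\frac14\|x\|^2. \tag{12}$$

Since $\Phi_j(x)-\tau E_j\to-\|x\|^2<0$, the supremum is attained.

Next, let $j$ attain it. Comparing the indices $j$ and $j+1$, we find

$$\langle x,\xi_j-\xi_{j+1}\rangle=m_j-m_{j+1}\ge\frac\tau2(E_j-E_{j+1})\ge\frac{E_j}8.$$

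Thus $2\|x\|\ge m_j\ge E_j/8$, and (12) gives $\Psi_\tau(x)\ge2^{-10}E_j^2$.

For $u\in K_j$, (10) gives $\langle u,\xi_j-\xi_{j+1}\rangle\le E_j/16$. Hence

$$4\|x-u\|\ge\langle x-u,\xi_j-\xi_{j+1}\rangle\ge E_j/16.$$

This is the distance estimate. It excludes $j=1$ because $x\in K_1$. $\square$

**Lemma 7** *Let $\{\xi_j\}$ be a spiral, and let $B$ be $\frac1L$-ism with $0\in VI(K_1,B)$. Put $G_j=\sup_{z\in K_1}\langle B\xi_j,\xi_j-z\rangle$. Assume that, for every $j\ge2$ and every $x\in K_1$ with $\operatorname{dist}(x,K_j)\ge E_j/64$,*

$$G_j\le2^{-13}LE_j^2\min\{1,\langle Bx,x\rangle^2\}. \tag{13}$$

*Let $\{x_n\}$ be generated by Algorithm 2 with $C=K_1$, $x_1\neq0$ and $w_n=0$. Then $\inf_n\|x_n\|>0$, and the Cesàro means of $\{x_n\}$ do not converge strongly to $0$.*

*Proof* Put $\beta_n=1-\mu_n\alpha_n>0$ and $\delta_n=\min\{1,\langle Bx_n,x_n\rangle^2\}$. By Lemma 3(iii), $\sum_n\delta_n<\infty$.

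We have $G_j\ge0$, and (C1) implies $\rho_n\lambda_n\le2/L$. Hence (6) with $y=\xi_j$ gives $\Phi_j(r_n)\ge\Phi_j(x_n)-\frac4LG_j$. The function $\Phi_j$ is concave, vanishes at $0$, and satisfies $\Phi_j\circ P_C\ge\Phi_j$ because $\xi_j\in C$. Therefore, for all $j$ and $n$,

$$\Phi_j(x_{n+1})\ge(1-\mu_n)\Phi_j(x_n)+\mu_n(1-\alpha_n)\Phi_j(r_n)\ge\beta_n\Big(\Phi_j(x_n)-\frac4LG_j\Big). \tag{14}$$

Suppose that $x_n\ne0$ and $\frac12\le\tau\le1$, and let $j$ attain $\Psi_\tau(x_n)$. By Lemma 6 and (13),

$$\frac4LG_j\le2^{-11}E_j^2\delta_n\le\frac{\delta_n}2\Psi_\tau(x_n). \tag{15}$$

Subtracting $\beta_n\tau E_j$ from both sides of (14), we obtain

$$\Psi_{\beta_n\tau}(x_{n+1})\ge\beta_n\Big(1-\frac{\delta_n}2\Big)\Psi_\tau(x_n)>0. \tag{16}$$

By (11), $x_{n+1}\ne0$. By induction, no $x_n$ is zero.

Choose $N$ with $\prod_{n\ge N}\beta_n\ge\frac12$, and put $\tau_N=1$ and $\tau_{n+1}=\beta_n\tau_n$. Then $\tau_n\in[\frac12,1]$, and (16) gives, for all $n\ge N$,

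$$\Psi_{\tau_n}(x_n)\ge c:=\frac12\Psi_1(x_N)\prod_{m\ge N}\Big(1-\frac{\delta_m}2\Big)>0.$$

By (11), $\inf_n\|x_n\|>0$.

Finally, since $\sum_n\delta_n<\infty$, infinitely many $n\ge N$ satisfy $n\delta_n\le c/4$. Take such an $n$, and let $j$ attain $\Psi_{\tau_n}(x_n)$. Then $\Phi_j(x_n)\ge c$, and $\frac4LG_j\le\delta_n$ by (15). Iterating (14), we get

$$2\langle x_m,\xi_j\rangle\ge\Phi_j(x_m)\ge\frac c2-n\delta_n\ge\frac c4,\qquad n\le m\le2n.$$

Since $\langle x_m,\xi_j\rangle\ge0$ for all $m$, the mean of $x_1,\dots,x_{2n}$ has norm at least $c/32$. $\square$

## 3 Main results

The main theorem identifies all points that can occur as a limit that is weak but not strong.

**Theorem 1** *Let $B:H\to H$ be $\frac1L$-ism, and let $p\in H$. The following statements are equivalent:*

(i) *$p\in\Sigma(B)$.*

(ii) *For some closed convex set $C$ with $VI(C,B)\ne\emptyset$, some sequence generated by Algorithm 2 converges weakly, but not strongly, to $p$.*

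(iii) *There is a bounded closed convex set $C\ne\{p\}$ with $VI(C,B)=\{p\}$ and with the following property. Every sequence generated by Algorithm 2 with $x_1\in C\setminus\{p\}$ and $w_n=p$ converges weakly to $p$, and neither the sequence nor its Cesàro means converge strongly.*

*Proof* Clearly (iii) implies (ii).

First, we show that (ii) implies (i). By Lemma 3, $p\in VI(C,B)$, $Bx_n\to Bp$, and $d=\lim_n\|x_n-p\|$ exists. By assumption $d>0$, so $B$ is not demiregular at $p$.

Suppose that $p\in\operatorname{int}B^{-1}(0)$. Since $\{x_n\}$ is bounded, there is $t\in(0,1)$ such that every point $p_m=p+t(x_m-p)$ lies in $C\cap B^{-1}(0)\subset VI(C,B)$. Weak convergence gives $\lim_n\|x_n-p_m\|^2=d^2+\|p-p_m\|^2$. Hence, by Lemma 3(ii),

$$d\le\lim_n\|x_n-p_m\|\le(1-t)\|x_m-p\|+M\sum_{n\ge m}\alpha_n.$$

Letting $m\to\infty$ gives $d\le(1-t)d$, a contradiction. Thus $p\in\Sigma(B)$.

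It remains to show that (i) implies (iii). Choose $u_n\rightharpoonup p$ with $Bu_n\to Bp$ and $\|u_n-p\|\to R>0$. The substitution $x\mapsto(x-p)/R$ turns Algorithm 2 for $B$ into Algorithm 2 for the $\frac1L$-ism operator $R^{-1}B(p+R\,\cdot)$. We may therefore assume that $p=0$ and $R=1$. Put $b=B0$.

Call a sequence $\{a_n\}$ *flat* if $\|a_n\|=1$, $a_n\rightharpoonup0$ and $Ba_n\to b$. Since $B$ is Lipschitz, normalizing a tail of $\{u_n\}$ gives a flat sequence. For any unit vector $q$, normalizing a tail of $\{u_n-\langle u_n,q\rangle q\}$ gives a flat sequence orthogonal to $q$.

*Step 1.* We find a flat sequence $\{a_n\}$ and a unit vector $q$ such that

$$b\perp Y_1,\qquad\langle b,q\rangle\ge0, \tag{17}$$

and, for every $\eta\in(0,1]$,

$$\gamma(\eta):=\inf\{\langle Bx,x\rangle:\ x=v+hq,\ v\in Y_1,\ \eta\le h\le1\}>0. \tag{18}$$

If $b\ne0$, take $q=b/\|b\|$ and a flat sequence orthogonal to $q$. Then (17) holds. For $x$ as in (18), monotonicity gives $\langle Bx,x\rangle\ge\langle b,x\rangle\ge\eta\|b\|$.

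Now let $b=0$, so that (17) is automatic, and put $Z=B^{-1}(0)$. It suffices to arrange that

$$v+hq\notin Z,\quad\forall v\in Y_1,\ h>0. \tag{19}$$

Indeed, $\langle Bx,x\rangle\ge\frac1L\|Bx\|^2$, and the set $Y_1+[\eta,1]q$ is weakly sequentially compact. If $\gamma(\eta)=0$, this set would meet $Z$ by Lemma 2(i).

Since $0\notin\operatorname{int}Z$, there are points $o_m\to0$ with $Bo_m\ne0$. Put $\nu_m=Bo_m/\|Bo_m\|$. By monotonicity,

$$\langle\nu_m,z\rangle\le\langle\nu_m,o_m\rangle\le\|o_m\|,\quad\forall z\in Z. \tag{20}$$

Passing to a subsequence, we may assume that $\nu_m\rightharpoonup\nu$.

If $\nu\ne0$, take $q=\nu/\|\nu\|$ and a flat sequence orthogonal to $q$. By (20), $\langle q,z\rangle\le0$ on $Z$, whereas $\langle q,v+hq\rangle=h$. Hence (19) holds.

If $\nu=0$, start from any flat sequence. Both $\{\nu_m\}$ and $\{a_n\}$ are weakly null. Selecting their terms alternately, we obtain subsequences such that, after relabeling,

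$$|\langle\nu_m,a_n\rangle|\le\frac1{\max\{m,n\}},\quad\forall m,n.$$

Put $\sigma_m=\|o_m\|+1/m$. Then $\sigma_m\to0$ and

$$\langle\nu_m,z-v\rangle\le\sigma_m,\quad\forall z\in Z,\ v\in Y_1.$$

The sequence $\{\nu_m/\sigma_m\}$ is unbounded. By the uniform boundedness principle, and a change of sign if necessary, there is a unit vector $q$ with $\sup_m\langle\nu_m,q\rangle/\sigma_m=+\infty$. If $v+hq\in Z$ with $v\in Y_1$ and $h>0$, then $h\langle\nu_m,q\rangle\le\sigma_m$ for all $m$, which is impossible. Thus (19) holds in this case too.

*Step 2.* We construct the constraint set. Put $h_1=E_1/128$. For $j\ge2$, once $h_{j-1}$ is known, define

$$\zeta_j=2^{-13}LE_j^2\min\big\{1,\gamma(E_jh_{j-1}/128)^2\big\}>0,$$

and choose $h_j$ such that

$$0<h_j\le\min\{h_{j-1},E_j/128\},\qquad(\|b\|+4L)h_j\le\zeta_j/2.$$

By $a_n\rightharpoonup0$ and Lemma 2(ii), there are integers $N_j$ such that every $v\in Y_{N_j}$ satisfies

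$$|\langle q,v\rangle|\le E_j/128\qquad\text{and, if }j\ge2,\qquad\|Bv-b\|\le\zeta_j/8.$$

Take $v_j\in Y_{N_j}$ from Lemma 5, and put $\xi_j=v_j+h_jq$. Then $\xi_j\rightharpoonup0$ and $\|\xi_j\|\le2$. From

$$\langle\xi_i,\xi_j\rangle=\langle v_i,v_j\rangle+h_i\langle q,v_j\rangle+h_j\langle\xi_i,q\rangle,$$

we get $|\langle\xi_i,\xi_j\rangle-\langle s_i,s_j\rangle|\le(1+1+2)E_j/128=E_j/32$. Thus $\{\xi_j\}$ is a spiral. We set $C=K_1$, which differs from $\{0\}$ by (10).

*Step 3.* We verify (iii). Every $x=\sum_it_i\xi_i\in C$ has the form $v+hq$, where $v=\sum_it_iv_i\in Y_1$ and $h=\sum_it_ih_i\in[0,1]$. By (17), $\langle b,x\rangle\ge0$, so $0\in VI(C,B)$. If $x\ne0$, then $h>0$, and (18) gives $\langle Bx,0-x\rangle<0$. Therefore $VI(C,B)=\{0\}$.

For $j\ge2$ and $z\in C$, we have

$$\langle B\xi_j,\xi_j-z\rangle\le\langle b,\xi_j\rangle+4\|B\xi_j-b\|\le\|b\|h_j+4\Big(Lh_j+\frac{\zeta_j}8\Big)\le\zeta_j.$$

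Hence $G_j\le\zeta_j$.

If $x=\sum_it_i\xi_i\in C$ and $\operatorname{dist}(x,K_j)\ge E_j/64$, then $2\sum_{i<j}t_i\ge E_j/64$, and so $h\ge E_jh_{j-1}/128$. Consequently $\langle Bx,x\rangle\ge\gamma(E_jh_{j-1}/128)$, and (13) follows from the definition of $\zeta_j$.

By Lemma 3(iv), the sequences in (iii) converge weakly to $0$, and so do their Cesàro means. By Lemma 7, neither convergence is strong. $\square$

**Remark 1** The set in Theorem 1(iii) depends only on $B$, $L$ and $p$. It serves simultaneously for all parameters satisfying (C1) and (C2), even if they are chosen adaptively. When $\alpha_n=0$, the requirement $w_n=p$ plays no role.

**Corollary 1** *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and fix step sizes satisfying (3). The following statements are equivalent:*

(i) *The GPA converges strongly for every closed convex $C$ with $U_f(C)\ne\emptyset$ and every $x_1\in C$.*

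(ii) *$\nabla f$ is demiregular at every point outside $\operatorname{int}U_f(H)$.*

(iii) *If $p\notin\operatorname{int}U_f(H)$, $u_n\rightharpoonup p$ and $f(u_n)\to f(p)$, then $u_n\to p$.*

*If (ii) fails at $p$, there is a bounded closed convex set $C\ne\{p\}$ with $U_f(C)=\{p\}$ on which the GPA converges only weakly from every $x_1\in C\setminus\{p\}$.*

*Proof* Apply Theorem 1 to $B=\nabla f$, for which $B^{-1}(0)=U_f(H)$, and use (5). $\square$

We now fix the constraint set and let the objective vary. The set $C$ is *boundedly compact* if its closed bounded subsets are compact.

**Theorem 2** *Let $C\subset H$ be nonempty, closed and convex. Fix $L>0$ and step sizes satisfying (3). The following statements are equivalent:*

(i) *The GPA converges strongly for every convex $f:H\to\mathbb R$ with $L$-Lipschitz gradient and $U_f(C)\ne\emptyset$, and every $x_1\in C$.*

(ii) *$C$ is boundedly compact.*

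*Proof* By Lemma 3(iv), (ii) implies (i).

Suppose that (ii) fails. Then some sequence $\{u_n\}\subset C$ converges weakly to a point $p\in C$ and stays at a positive distance from it. After a translation and a dilation, we may assume that $p=0$ and $\|u_n\|\ge1$. The unit vectors $a_n=u_n/\|u_n\|$ lie in $C$ and converge weakly to $0$. Lemma 5 gives a spiral $\xi_j=v_j$ with $\|\xi_j\|\le1$ and $K_1\subset C$.

Put $c_1=L/4$, and choose successively $c_{j+1}\in(0,c_j/2]$ such that

$$4c_{j+1}\le2^{-13}LE_j^2\min\big\{1,c_j^2(E_j/64)^4\big\}. \tag{21}$$

Then $\sum_jc_j\le L/2$. The function $f=\frac12\sum_jc_j\operatorname{dist}(\cdot,K_j)^2$ is convex and has the $L$-Lipschitz gradient $\sum_jc_j(I-P_{K_j})$. If $x$ lies in every $K_j$, then $\|x\|^2\le\sup_{i\ge j}|\langle x,\xi_i\rangle|\to0$. Hence $0$ is the only minimizer of $f$, both on $H$ and on $C$.

Since $\xi_j\in K_i$ for $i\le j$, we have $\|\nabla f(\xi_j)\|\le\sum_{i>j}c_i\le2c_{j+1}$. Thus $G_j\le4c_{j+1}$ for $B=\nabla f$. Since every $K_i$ contains $0$, Lemma 1(i) gives $\langle\nabla f(x),x\rangle\ge c_j\operatorname{dist}(x,K_j)^2$. Therefore (21) implies (13).

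Finally, $\lambda_n\sum_jc_j\le1$. For $x\in K_1$, it follows that

$$x-\lambda_n\nabla f(x)=\Big(1-\lambda_n\sum_jc_j\Big)x+\lambda_n\sum_jc_jP_{K_j}x\in K_1.$$

So the GPA on $C$, started at any $x_1\in K_1\setminus\{0\}$, coincides with the GPA on $K_1$. By Lemmas 3 and 7, it converges weakly but not strongly to $0$. $\square$

The next theorem answers the question raised after Algorithm 1.

**Theorem 3** *For $i=1,2$, let $f_i:H\to\mathbb R$ be convex with $L_i$-Lipschitz gradient. Fix parameters for Algorithm 1 such that:*

(a) *$\inf_n\lambda_n^i>0$ and $\lambda_n^i\le2/L_i$;*

(b) *$0<\inf_n\mu_n\le\sup_n\mu_n<1$;*

(c) *$\alpha_n\in[0,1]$ and $\sum_n\alpha_n<\infty$.*

*Whenever $U_{f_1}(C)$ and $U_{f_2}(C)$ are nonempty, $\{x_n\}$ and $\{y_n\}$ converge weakly to points of these sets, respectively. Both sequences converge strongly for all such $C$, all contractions $g_1,g_2$ and all $x_1,y_1\in C$ if and only if*

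$$\Sigma(\nabla f_1)=\Sigma(\nabla f_2)=\emptyset.$$

*Proof* Each line of Algorithm 1 has the form (4), with $\rho_n=4/(2+\lambda_n^iL_i)$ and with $w_n=g_1(y_n)$ or $w_n=g_2(x_n)$. For $0<t\le2$ we have $1\le4/(2+t)\le2-t/2$. Thus (a)–(c) imply (C1) and (C2).

First, we show that both sequences $\{w_n\}$ are bounded. Take $p_i\in U_{f_i}(C)$ and a common contraction constant $a<1$ for $g_1,g_2$. Put

$$D_n=\max\{\|x_n-p_1\|,\|y_n-p_2\|\},\qquad c=\max\{\|g_1(p_2)-p_1\|,\|g_2(p_1)-p_2\|\}.$$

The derivation of (8) does not use boundedness of $\{w_n\}$, so

$$D_{n+1}\le(1-\mu_n\alpha_n)D_n+\mu_n\alpha_n(aD_n+c).$$

Hence $D_n\le\max\{D_1,c/(1-a)\}$, and both lines are instances of Algorithm 2. Lemma 3 gives weak convergence. If both sets $\Sigma(\nabla f_i)$ are empty, Theorem 1 gives strong convergence.

Conversely, suppose, by symmetry, that $p\in\Sigma(\nabla f_1)$. Take the set $C$ of Theorem 1(iii). It is weakly compact, so $U_{f_2}(C)\ne\emptyset$. With $g_1\equiv g_2\equiv p$ and $x_1\ne p$, the sequence $\{x_n\}$ does not converge strongly. $\square$

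## 4 Application

Let $H_1,H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. The *split feasibility problem* of Censor and Elfving [17] asks for a point of $C\cap\Gamma$, where $\Gamma=A^{-1}(Q)$.

In 2002, Byrne [18] proposed the CQ algorithm

$$x_{n+1}=P_C\big(x_n-\lambda_nA^*(I-P_Q)Ax_n\big),\qquad x_1\in C. \tag{22}$$

This is the GPA for $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$, with $L=\|A\|^2$. When $Q$ is a single point, it is the projected Landweber iteration, whose weak convergence was studied by Eicke [19]. In this section, the step sizes satisfy (3) and $\Gamma\neq\emptyset$.

**Theorem 4** *For given $A$ and $Q$, the following statements are equivalent:*

(i) *The sequence (22) converges strongly for every closed convex $C$ that meets $\Gamma$ and every $x_1\in C$.*

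(ii) *If $\{u_n\}$ converges weakly to a boundary point $p$ of $\Gamma$ and $\operatorname{dist}(Au_n,Q)\to0$, then $u_n\to p$.*

*If (ii) fails at $p$, there is a bounded closed convex set $C\ne\{p\}$ with $C\cap\Gamma=\{p\}$ such that (22) converges only weakly from every $x_1\in C\setminus\{p\}$.*

*Proof* We have $(\nabla f)^{-1}(0)=\Gamma$, and $VI(C,\nabla f)=C\cap\Gamma$ whenever this intersection is nonempty. By (5), statement (ii) says exactly that $\Sigma(\nabla f)\cap\Gamma=\emptyset$.

If (ii) holds, the weak limit of (22) lies in $\Gamma$, and hence outside $\Sigma(\nabla f)$. By Theorem 1, it is a strong limit. If $p\in\Sigma(\nabla f)\cap\Gamma$, the set of Theorem 1(iii) contains $p$, so it meets $\Gamma$, and it has the stated properties. $\square$

**Corollary 2**

(i) *Suppose that $A$ has an infinite-dimensional kernel or a nonclosed range. This holds, for example, if $A$ is compact and $\dim H_1=\infty$. Then the last conclusion of Theorem 4 holds at every boundary point of $\Gamma$.*

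(ii) *Let $Q$ be a single point in the range of $A$. The projected Landweber iteration converges strongly for every closed convex $C$ that meets $\Gamma$ and every $x_1\in C$ if and only if $A$ has closed range and finite-dimensional kernel.*

*Proof* In case (i), $A$ is not bounded below on any closed subspace of finite codimension. We can therefore choose an orthonormal sequence $\{a_n\}$ with $Aa_n\to0$. For any boundary point $p$ of $\Gamma$, the sequence $u_n=p+a_n$ violates Theorem 4(ii).

In case (ii), $\Gamma$ is a proper closed affine subspace, so all its points are boundary points. Necessity thus follows from (i).

Conversely, let $A$ have closed range and finite-dimensional kernel, and suppose that $u_n\rightharpoonup p$ and $Au_n\to Ap$. The component of $u_n-p$ in $\ker A$ tends to zero because this space is finite-dimensional. The orthogonal component tends to zero because $A$ is bounded below on $(\ker A)^\perp$. Hence Theorem 4(ii) holds. $\square$

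**Corollary 3** *Let $Q\subset H$ be nonempty, closed and convex. The alternating projections $x_{n+1}=P_CP_Qx_n$ converge strongly for every closed convex $C$ that meets $Q$ and every $x_1\in C$ if and only if every sequence in $Q$ that converges weakly to a boundary point of $Q$ converges strongly.*

*Proof* Take $A=I$ and $\lambda_n=1$ in Theorem 4, and replace $u_n$ by $P_Qu_n$ in condition (ii). $\square$

## 5 Examples

Weak and strong convergence coincide in finite dimensions, so we illustrate the results by exact examples in $H=\ell^2$.

**Example 1** Consider

$$f_1(x)=\sqrt{1+\|x\|^2},\qquad f_2(x)=\frac12\sum_{k\ge1}\frac{\langle x,e_k\rangle^2}{k^2}.$$

Both functions are strictly convex. Their gradients are $1$-Lipschitz and are not strongly monotone.

If $u_n\rightharpoonup p$ and $f_1(u_n)\to f_1(p)$, then $\|u_n\|\to\|p\|$, and so $u_n\to p$. Thus $\Sigma(\nabla f_1)=\emptyset$, and the GPA for $f_1$ converges strongly on every nonempty closed convex set.

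In contrast, $f_2(p+e_n)\to f_2(p)$ for every $p$, and $U_{f_2}(H)=\{0\}$. Hence $\Sigma(\nabla f_2)=H$. Every point is the unique minimizer of $f_2$ on some set on which all other GPA sequences converge only weakly.

**Example 2** Let $Q$ be the closed unit ball or the second-order cone $\{x:\|x\|\le\sqrt2\langle x,e_1\rangle\}$. If a sequence $\{u_n\}\subset Q$ converges weakly to a boundary point $p$, then $\limsup_n\|u_n\|\le\|p\|$, so $u_n\to p$. By Corollary 3, alternating projections between $Q$ and any closed convex set that meets it converge strongly.

However, $I-P_Q$ is not demiregular at any interior point of $Q$. The interior of $B^{-1}(0)$ must therefore be excluded in Definition 1.

Closed hyperplanes, closed half-spaces and the nonnegative cone of $\ell^2$ all fail the condition of Corollary 3.

**Example 3** Let $Q=\{x:|x|_*\le1\}$, where

$$|x|_*^2=\sum_{k\ge1}\big(\langle x,e_{2k}\rangle^2+k^2\langle x,e_{2k-1}\rangle^2\big),$$

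and let $B=I-P_Q$. The set $Q=B^{-1}(0)$ has empty interior and contains the weakly null sequence $\{e_{2k}\}$. Thus $0\in\Sigma(B)$.

Since $Q$ is symmetric and spans a dense subspace, it has no supporting hyperplane at $0$. The lifting direction cannot be a normal vector here, and it is supplied by the case $\nu=0$ in Step 1 of the proof of Theorem 1.

## Conclusion

1. For a convex objective with Lipschitz gradient on $H$ and step sizes satisfying (3), the GPA converges strongly for all solvable constraints exactly when $\Sigma(\nabla f)=\emptyset$. Otherwise, on one constraint set it fails from every feasible starting point except the solution.
2. A constraint set gives strong convergence for all such objectives exactly when it is boundedly compact.
3. Under conditions (a) and (b) of Theorem 3, summable viscosity parameters suffice for the intermixed iteration, for all data, exactly when both objectives satisfy the condition in item 1.
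4. These criteria fix either the objective or the constraint set and quantify over the other. When both criteria fail, they do not decide strong convergence for the individual pair $(f,C)$.
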